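\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Doubly Adaptive Biased Coins with Logarithmic Targets and\\ the Exact Threshold for Exposure to Inferior Treatments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

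\begin{document}
\maketitle

\begin{abstract}
A doubly adaptive biased coin randomizes every patient and raises the probability of any treatment that has fallen behind its target. The classical theory concerns fixed target proportions, under which inferior exposure is linear. We ask how small a target such a coin can sustain. There are $k\ge2$ treatments. The responses are normal with a known common variance, or come from a regular one-parameter exponential family with means in a given compact interval. The target count of a trailing treatment is $R$ times its estimated Lai--Robbins bound. At stage $n$, its probability may exceed the nominal value by at most a factor $g(u)$, where $u$ is the filled fraction of the target, plus a background term of order $1/n$. For every continuous nonincreasing $g\ge1$ we find a sharp threshold $\kappa(g)>1$, which depends on neither the family nor $k$. If $R>\kappa(g)$, explicit coins meet the target in expectation. If $R<\kappa(g)$, no design obeying the restriction does so, and those that follow the target have polynomial expected exposure at some parameter, with an exponent that we determine. The threshold is computed in closed form for analogues of Efron's coin, the big stick design and the Hu--Zhang coin. In the last case it comes from the best constant in Bliss's inequality, and equals $\{16/(3\pi)\}^{2/3}\approx1.42$ at the customary parameter $\gamma=2$. Whether the target can be met at $R=\kappa(g)$ is left open.
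\end{abstract}

\section{Introduction}

Adaptive trials are run so that fewer patients receive a poor treatment. They are randomized so that nobody can arrange which patients those will be \citep{BH1957}. Reconciling the two aims becomes harder as the share of the trailing treatment is reduced. A treatment may be trailing through bad luck, and a coin that rarely selects it is slow to discover the mistake.

\citet{KDB2026} examined this conflict for rules driven by the difference of the sample means. They showed that fixed smooth randomization gives linear exposure to the inferior treatment, and that annealing with forced exploration gives almost surely sublinear exposure. Almost sure growth rates, however, do not determine the expected exposure, which can be dominated by rare trials in which the best treatment is starved of patients. The benchmark for the expectation is due to \citet{LR1985}. If a design has subpolynomial expected exposure at every parameter, then it assigns an inferior treatment at least $(1+o(1))\log n/K$ times on average. Here $K$ is the Kullback--Leibler divergence of that treatment from the best one.

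The standard way to steer a randomized trial towards a target is to feed the allocation counts back into the coin. \citet{Efron1971} favours the under-represented treatment by a fixed amount, and \citet{SW1983} intervene only when a tolerance is exceeded. The doubly adaptive biased coin of \citet{Eisele1994} and \citet{HZ2004} pursues an estimated target, with a parameter $\gamma$ that sets the strength of the feedback and hence the degree of randomness. Efficient versions are given by \citet{HZH2009} and \citet{Zhang2026}. In this theory the target proportions are positive. The feedback affects the variability of the allocation, but not its limit.

Logarithmic targets are familiar in the bandit literature. The $\eps_n$-greedy rule of \citet{ACF2002} explores with probability of order $1/n$, and needs a lower bound on the gap. \citet{CGLN2017} showed that Boltzmann exploration with a monotone schedule is suboptimal, and repaired it by using the counts; \citet{DK2026} give a related limitation of mean-based rules. \citet{CMP2017} track an estimated logarithmic target deterministically. Thompson sampling is randomized and attains the Lai--Robbins bound \citep{KKM2013}. \citet{FG2021} showed that such efficient rules starve the best arm with polynomially small probability, and that the exponent improves when exploration is inflated. These results do not say what a given amount of feedback can achieve. That is the question studied here.

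\medskip
\noindent\emph{How small a target can a biased coin sustain, if its reaction to the past assignments is limited by a given feedback function?}
\medskip

We answer it for one-parameter exponential families, under Assumption~\ref{ass:J} on the range of the means. Let the target count of a trailing treatment be $R\log n/D$, where $D$ estimates $K$. The nominal probability that delivers this count is $R/(nD)$. We consider all designs, however they use the history, whose probability is at most $g(u)$ times the nominal one plus $O(1/n)$, where $u$ is the ratio of the actual count to the target count. There is a constant $\kappa(g)$ such that the target can be met in expectation if $R>\kappa(g)$, and cannot if $R<\kappa(g)$. For the Hu--Zhang feedback $g(u)=\max(1,u^{-\gamma})$,
\begin{equation}\label{eq:bliss}
\kappa(g)=\left\{\frac{\Gamma(2+2/\gamma)}{\Gamma(1+1/\gamma)\,\Gamma(2+1/\gamma)}\right\}^{\gamma/(1+\gamma)}.
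\end{equation}
For a constant factor $g\equiv b$, the threshold is $4/b$ if $b\le2$ and $b/(b-1)$ if $b\ge2$. On the logarithmic scale, therefore, the feedback function decides the leading term of the attainable exposure.

The threshold follows from a more precise result: the best worst-case exponent for the probability of starving the best treatment is $R/\kappa(g)$. The lower bound is a change of measure in the manner of Lai and Robbins and of Fan and Glynn, but the tilt varies from one response to the next. The upper bound controls all such tilts at once, through the convex minorant of the response stream and the cycle argument of \citet{Spitzer1956}. The closed forms rest on the inequalities of Hardy \citep{HLP1952} and \citet{Bliss1930}.

Section~\ref{sec:prelim} introduces the designs and the constant $\kappa(g)$. Section~\ref{sec:main} proves the two starvation bounds and the threshold theorem, Theorem~\ref{thm:main}. Section~\ref{sec:class} evaluates the threshold. Section~\ref{sec:inf} treats inference, and Section~\ref{sec:conc} concludes.

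\section{Preliminaries: Model and Notations}\label{sec:prelim}

Let $\{F_y:y\in\Theta\}$ be a regular natural exponential family on $\R$, indexed by its mean, with variance function $v$. The normal (known variance), Bernoulli and Poisson families are examples. Treatment $j\in\{1,\ldots,k\}$ has an i.i.d.\ stream $X_{j,1},X_{j,2},\ldots$ from $F_{\theta_j}$, with running means $\bar X_{j,r}$. The streams are independent. Put $\theta^*=\max_j\theta_j$, and call $j$ best if $\theta_j=\theta^*$ and inferior otherwise.

\begin{assumption}[Range of the means]\label{ass:J}
The vector $\theta$ ranges over $J^k$, where $J\subset\Theta$ is a compact interval with nonempty interior. For normal responses $J=\R$ is also allowed.
\end{assumption}

This assumption is in force throughout. For $\mu\in\Theta$ let $K(y,\mu)=\sup_\eta\{\eta y-\log\Exp_\mu e^{\eta X}\}$. For $y\in\Theta$ this is the Kullback--Leibler divergence of $F_y$ from $F_\mu$. Put $d(y,\mu)=K(y,\mu)$ if $y<\mu$ and $d(y,\mu)=0$ otherwise. If $\mu$ is the upper endpoint of $\Theta$ and $y<\mu$, put $d(y,\mu)=\infty$. For $\mu\in\Theta$, the function $d$ is convex, lower semicontinuous and nonincreasing in $y$. It is nondecreasing in $\mu$.

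Each treatment is first assigned once. At stage $n\ge k$, let $\F_n$ be the observed history, $N_{j,n}$ the allocation count and $\widehat\theta_{j,n}=\bar X_{j,N_{j,n}}$ the sample mean. A design specifies the probabilities $p_{j,n}=\Prob(A_{n+1}=j\mid\F_n)$ of the next assignment. Put $\widehat\theta^*_n=\max_j\widehat\theta_{j,n}$. Treatment $j$ is leading if $\widehat\theta_{j,n}=\widehat\theta_n^*$ and trailing otherwise. Let $N_n^*$ be the total count of the best treatments, so that $n-N_n^*$ is the inferior exposure. The \emph{starvation event} is
\[
\St_n=\{N_n^*\le(\log n)^2\}.
\]

\subsection{Biased coins with a logarithmic target}

Fix $R>0$ and define
\[
D_{j,n}=d(\widehat\theta_{j,n},\widehat\theta^*_n),\qquad u_{j,n}=\frac{N_{j,n}D_{j,n}}{R\log n}.
\]
A \emph{feedback function} is a continuous nonincreasing map $g:(0,\infty)\to[1,\infty)$.

\begin{definition}[Limited feedback]\label{def:coin}
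A design is a \emph{$(g,R)$-coin} if there is a constant $c<\infty$ such that, for every history and every trailing treatment $j$,
\begin{equation}\label{eq:env}
n\,p_{j,n}\le\frac{R}{D_{j,n}}\,g(u_{j,n})+c.
\end{equation}
The first term on the right is zero when $D_{j,n}=\infty$. The coin \emph{meets its target} if, for all $\theta\in J^k$ and all inferior $j$,
\[
\limsup_{n\to\infty}\frac{\Exp_\theta N_{j,n}}{\log n}\le\frac{R}{K(\theta_j,\theta^*)}.
\]
It \emph{follows its target} if, for all such $\theta$ and $j$ and all $\eps>0$,
\[
\liminf_{n\to\infty}\Prob_\theta\left\{N_{j,n}\le(1+\eps)\frac{R\log n}{K(\theta_j,\theta^*)}\right\}>0.
\]
\end{definition}

By Markov's inequality, a coin that meets its target also follows it. Our positive results concern coins that use all the feedback allowed to them once a treatment is sufficiently far behind.

\begin{definition}[Saturated coins]\label{def:sat}
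Let $c>0$ and $0<\omega\le1$. A $(g,R)$-coin is \emph{$(c,\omega)$-saturated} if each trailing treatment has probability $\min\{1/k,\lambda_{j,n}/n\}$ and the leading treatments share the remainder equally, where, omitting subscripts,
\[
\lambda=\frac RD\,g(u)+c\ \text{ if }u<\omega,\qquad
\lambda\ge\frac RD\ \text{ if }\omega\le u<1,\qquad
\lambda\le\frac RD\ \text{ if }u\ge1.
\]
\end{definition}

Under a saturated coin every leading treatment has probability at least $1/k$.

\begin{remark}[The Hu--Zhang coin]
For a current proportion $\pi$ and a target proportion $\varrho$, the allocation function of \citet{HZ2004} is asymptotic to $\varrho(\varrho/\pi)^\gamma$ as both tend to zero. With $\pi=N/n$ and $\varrho=R(\log n)^{\gamma/(1+\gamma)}/(nD)$, this equals $Ru^{-\gamma}/(nD)$. The rule $\lambda=Ru^{-\gamma}/D+c\,\ind\{u<1\}$ is thus the small-proportion form of that coin, with a background term added. It is $(c,1)$-saturated for $g(u)=\max(1,u^{-\gamma})$.
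\end{remark}

\begin{remark}[Why a background term is allowed]
Take two normal treatments, a bounded $g$ and $c=0$. With positive probability, the running means of the inferior treatment stay above a fixed level, and the first response to the best treatment is so far below it that \eqref{eq:env} limits its probability to $1/(2t)$ at each stage $t$. It then receives no further patient by stage $n$ with probability at least of order $n^{-1/2}$. So the expected exposure is polynomial, whatever $R$ may be.
\end{remark}

\subsection{The threshold constant}

A \emph{shortfall path} consists of numbers $0<\underline m\le M<\infty$ and a nonincreasing function $\zeta:(0,M]\to[0,\infty)$ that is constant and positive on $(0,\underline m]$. Put
\[
x(m)=\frac1m\int_0^m\zeta,\qquad V(m)=m\,x(m)^2,\qquad f(m,s)=\frac{x(m)^2}{g(V(m)/s)}.
\]
The function $f$ is continuous, positive, bounded and nonincreasing in $s$. Hence
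\begin{equation}\label{eq:ode}
s(\underline m)=V(\underline m),\qquad s'(m)=f(m,s(m))
\end{equation}
has a unique solution on $[\underline m,M]$. We define
\begin{equation}\label{eq:kappa}
\kappa(g)=\sup\frac{s(M)}{\int_0^M\zeta^2},
\end{equation}
the supremum being over all shortfall paths.

One may think of $\zeta(m)$ as the standardized amount by which the $m$th response to the best treatment falls short of the leader's mean. Then $\int\zeta^2$ is the large-deviation cost of this bad luck, and $s(m)/R$ is the logarithm of the time that the coin takes to collect $m$ such responses.

Note that $x$ is nonincreasing and $mx(m)$ is nondecreasing. So $x$ varies by a factor of at most $1+\eps$ over any interval $[m,(1+\eps)m]$. Also $V'=2x\zeta-x^2$ almost everywhere, and $(\zeta-\alpha x)^2\ge0$ gives
\begin{equation}\label{eq:hardy}
\zeta^2\ge\alpha V'+\alpha(1-\alpha)x^2,\qquad 0<\alpha\le1.
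\end{equation}
With $\alpha=1/2$ this is the usual proof of Hardy's inequality $\int_0^Mx^2\le4\int_0^M\zeta^2$. Since $s(M)\le\int_0^Mx^2$, we get $\kappa(g)\le4$. A path with $M>\underline m$ that vanishes after $\underline m$ shows that $\kappa(g)>1$.

\subsection{Three standard facts}

\begin{enumerate}[label=(F\arabic*)]
\item Chernoff's bound gives $\Prob(\bar X_{j,r}\le y)\le e^{-r\,d(y,\theta_j)}$, and similarly for the upper tail. In particular, for $\delta>0$, the probability that $|\bar X_{j,r}-\theta_j|\ge\delta$ for some $r\ge r_0$ decays exponentially in $r_0$.
\item Put $q_\mu(y)=(\mu-y)^2/\{2v(\mu)\}$. For $y<\mu$, the ratio $d(y,\mu)/q_\mu(y)$ tends to one as $d(y,\mu)\to0$, uniformly in $\mu\in J$. This follows from $K(y,\mu)=\int_y^\mu(w-y)\,dw/v(w)$. For normal responses the ratio is identically one.
\item If $I_{t+1}$ are adapted indicators and $\pi_t=\Exp(I_{t+1}\mid\F_t)$, then for every real $\beta$,
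\[
\Exp\exp\Big\{\beta\sum_{t<n}I_{t+1}-(e^\beta-1)\sum_{t<n}\pi_t\Big\}\le1.
\]
Moreover, $\sum I_{t+1}=\infty$ almost surely on $\{\sum\pi_t=\infty\}$, by the conditional Borel--Cantelli lemma.
\end{enumerate}

\section{Main Results for Logarithmic Targets}\label{sec:main}

We begin with the behaviour of a typical trial, in which the feedback function plays no part.

\begin{lemma}[Almost sure allocation]\label{lem:as}
Under any saturated $(g,R)$-coin, almost surely every treatment is sampled infinitely often, and $N_{j,n}/\log n\to R/K(\theta_j,\theta^*)$ for every inferior $j$. In particular, the coin follows its target.
\end{lemma}

\begin{proof}
By (F3), a treatment that is sampled finitely often leads only finitely often. By the strong law, $\widehat\theta_n^*$ therefore converges to a point of $\Theta$. If $j$ is sampled finitely often, then $D_{j,n}$ is eventually bounded, since a sample mean almost surely lies in $\Theta$ or at an endpoint that is an atom. Then $u_{j,n}\to0$, so eventually $p_{j,n}\ge\min(1/k,c/n)$, which contradicts (F3). Hence all the sample means are consistent.

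Let $j$ be inferior and $0<\lambda_-<R/K(\theta_j,\theta^*)<\lambda_+$. From some random stage on,
\[
N_{j,t}<\lambda_-\log t\ \Rightarrow\ p_{j,t}\ge\lambda_-/t,\qquad
N_{j,t}>\lambda_+\log t\ \Rightarrow\ p_{j,t}\le\lambda_+/t.
\]
Realize the design with independent uniform variables, so that $A_{t+1}=j$ exactly when $U_t\le p_{j,t}$. The counts $B_t^\pm=\#\{r<t:U_r\le\lambda_\pm/r\}$ satisfy $\max_{t\le n}|B_t^\pm-\lambda_\pm\log t|=o(\log n)$ almost surely. During a late excursion of $N_{j,t}$ above $\lambda_+\log t$, its increments are at most those of $B^+_t$. During a late excursion below $\lambda_-\log t$, they are at least those of $B^-_t$. Thus $\lambda_--o(1)\le N_{j,n}/\log n\le\lambda_++o(1)$.
\end{proof}

\subsection{Starvation cannot be rarer than the threshold allows}

\begin{theorem}[Lower bound on starvation]\label{thm:lower}
Consider any $(g,R)$-coin that follows its target, and let $a>R/\kappa(g)$. There is a $\theta\in J^k$ with a unique best treatment such that $\Prob_\theta(\St_n)\ge n^{-a}$ for all large $n$.
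\end{theorem}

\begin{proof}
\emph{Step 1: the tilted law.} Choose a shortfall path and $\eps>0$ such that
\begin{equation}\label{eq:choice}
(1+\eps)^6R\int_0^M\zeta^2<a\,s(M),
\end{equation}
and put $\rho=(1+\eps)^5R$. Fix $\mu$ in the interior of $J$, and let $y(m)=\mu-h\sqrt{2v(\mu)}\,\zeta(m)$. Take $h>0$ so small that $y(\underline m)\in J$, that $ch^2\zeta(\underline m)^2\le\eps R$, and that
\[
(1+\eps)^{-1/2}\le d(y,\mu)/q_\mu(y)\le(1+\eps)^{1/2}\qquad\text{for }y(\underline m)\le y<\mu.
\]
By continuity there is a $\mu'>\mu$ in $J$ with
\begin{equation}\label{eq:cost}
\int_0^MK(y(m),\mu')\,dm<(1+\eps)h^2\int_0^M\zeta^2.
\end{equation}
We prove the theorem for $\theta=(\mu',\mu,\ldots,\mu)$.

Given $n$, define $T$ by $\log n=h^2Ts(M)/\rho$. Let $\Q$ be obtained from $\Prob_\theta$ by giving $X_{1,r}$ the law $F_{y(r/T)}$ for $r\le MT$. Fix a grid $\underline m=m_0<\cdots<m_I=M$ with $m_{i+1}\le(1+\eps)m_i$ and $s(m_{i+1})\le(1+\eps)s(m_i)$. Put
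\[
t_i=\exp\{h^2Ts(m_i)/\rho\},\qquad E_i=\{N_{1,\lceil t_i\rceil}<m_iT\}.
\]
Then $t_I=n$, and $E_I\subset\St_n$ for large $n$.

\emph{Step 2: the initial phase.} The event $E_0$ involves only those $X_{1,r}$ with $r<\underline mT$. It therefore has the same probability under $\Q$ as under the parameter $(y(\underline m),\mu,\ldots,\mu)$. Since $s(\underline m)=\underline m\,\zeta(\underline m)^2$,
\[
(1+\eps)\frac{R\log\lceil t_0\rceil}{K(y(\underline m),\mu)}\le(1+\eps)^{3/2}\frac R\rho\,\underline mT+o(1)<\underline mT
\]
for large $n$. The coin follows its target, so $\liminf_n\Q(E_0)>0$.

\emph{Step 3: the coin cannot catch up.} Let $G$ be the event that
\[
D_{1,t}\ge(1+\eps)^{-1}h^2x(N_{1,t}/T)^2\quad\text{whenever }t\ge t_0\text{ and }\underline mT\le N_{1,t}\le MT.
\]
By Kolmogorov's inequality, $\bar X_{1,r}-\mu+h\sqrt{2v(\mu)}\,x(r/T)$ tends to zero in $\Q$-probability, uniformly over $\underline mT\le r\le MT$. At each stage in the definition of $G$, some other treatment has at least $t_0/k$ observations when $n$ is large. By (F1), its sample mean is close to $\mu$, uniformly over these stages, with probability tending to one. Since $x\ge x(M)>0$, it follows that $\Q(G)\to1$.

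Fix $i<I$, and call a stage $t$ relevant if $t_i\le t<t_{i+1}$ and $m_iT\le N_{1,t}<m_{i+1}T$. On $G$, for every relevant $t$ and every $m\in[m_i,m_{i+1}]$,
\[
D_{1,t}\ge\frac{h^2x(m)^2}{(1+\eps)^3},\qquad
u_{1,t}\ge\frac{h^2TV(m)}{(1+\eps)^4R\log t_{i+1}}\ge\frac{V(m)}{s(m)}.
\]
By \eqref{eq:env}, \eqref{eq:ode}, the bound $s'\le\zeta(\underline m)^2$ and the choice of $h$,
\[
t\,p_{1,t}\le\frac{(1+\eps)^3R}{h^2s'(m)}+c\le\frac{(1+\eps)^4R}{h^2s'(m)}.
\]
Choose $m$ by the mean value theorem, so that $s(m_{i+1})-s(m_i)=s'(m)(m_{i+1}-m_i)$, and write $w=T(m_{i+1}-m_i)$. On $G$, the sum of $p_{1,t}$ over the relevant stages is then at most $w/(1+\eps)+o(1)$. On $E_i\setminus E_{i+1}$, treatment 1 is assigned at no fewer than $w-1$ relevant stages. By (F3) with a small $\beta>0$, we get $\Q(G\cap E_i\setminus E_{i+1})\to0$. There are finitely many $i$, so $\liminf_n\Q(E_I)>0$.

\emph{Step 4: change of measure.} The variable $\Lambda=\log(d\Q/d\Prob_\theta)$ is a sum of $\lfloor MT\rfloor$ independent terms with bounded variances. Hence $\Lambda/T$ converges in $\Q$-probability to the left side of \eqref{eq:cost}. For large $n$,
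\[
\Prob_\theta(\St_n)\ge\Exp_\Q(e^{-\Lambda};E_I)\ge\exp\Big\{-(1+\eps)h^2T\int_0^M\zeta^2\Big\}\ge n^{-a},
\]
where the last step uses \eqref{eq:choice} and the definition of $T$.
\end{proof}

\subsection{Saturated coins attain the exponent}

To bound starvation from above, we replace the response stream by a monotone one. The next lemma controls the cost of the monotone stream. The combinatorial identity in its proof is classical; see \citet{Spitzer1956} and \citet{AP2011}.

\begin{lemma}[Cost of the convex minorant]\label{lem:minorant}
Let $X_1,\ldots,X_M$ be i.i.d.\ from $F_y$, where $y\ge\mu$ and $\mu\in\Theta$. Let $z_1\le\cdots\le z_M$ be the increments of the greatest convex minorant of the partial sums on $\{0,\ldots,M\}$. Then, for $0<\beta<1$,
\[
\Exp\exp\Big\{\beta\sum_{m=1}^Md(z_m,\mu)\Big\}\le(eM)^{\beta/(1-\beta)}.
\]
\end{lemma}

\begin{proof}
Fix real numbers $\xi_1,\ldots,\xi_M$ such that distinct nonempty index sets have distinct averages. Given a permutation of the indices, arrange its cycles by increasing average. Write each cycle in the unique rotation whose partial sums stay on or above their chord. This produces an ordering of the indices, and the linear pieces of its convex minorant are exactly the cycles. Reading the linear pieces as cycles inverts the construction. Hence, for every bounded continuous $\phi$,
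\[
\sum_{\text{orderings}}\exp\Big\{\sum_m\phi(z_m)\Big\}
=\sum_{\text{permutations}}\ \prod_{\text{cycles }C}\exp\{|C|\,\phi(\bar\xi_C)\},
\]
where $\bar\xi_C$ is the average over $C$. Both sides are continuous in $\xi$, so the identity holds for all $\xi$. By monotone convergence it holds for $\phi=\beta d(\cdot,\mu)$.

Now substitute $\xi=X$ and take expectations. By (F1), $\Prob\{r\,d(\bar X_r,\mu)>w\}\le e^{-w}$ for $w>0$. Each cycle therefore contributes an independent factor with mean at most $B=1/(1-\beta)$. For a uniform permutation, the mean of $B^{\#\text{cycles}}$ is $\prod_{i=1}^M\{1+(B-1)/i\}\le(eM)^{B-1}$.
\end{proof}

\begin{theorem}[Upper bound on starvation]\label{thm:upper}
Let $0<a<R/\kappa(g)$. There are constants $c_0<\infty$ and $\omega_0<1$, depending only on $g$, $R$, $a$, $J$ and the family, with the following property. Under every $(c,\omega)$-saturated $(g,R)$-coin with $c\ge c_0$ and $\omega\ge\omega_0$, we have $\Prob_\theta(\St_n)=O(n^{-a})$ for each $\theta\in J^k$.
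\end{theorem}

\begin{proof}
\emph{Step 1: constants and notation.} Write $\kappa=\kappa(g)$. Choose $\eps\in(0,1)$ such that
\begin{equation}\label{eq:slack}
(\kappa+\eps)(1+\eps)^2a+\eps<\rho:=R(1+\eps)^{-5}.
\end{equation}
Choose $A$ so large that $\{\eps-\log(1+\eps)\}\eps A\ge a+1$ and, by (F2),
\begin{equation}\label{eq:quad}
(1+\eps)^{-1}q_\mu(y)\le d(y,\mu)\le(1+\eps)q_\mu(y)\quad\text{if }\mu\in J,\ y\le\mu,\ d(y,\mu)\le2a/A.
\end{equation}
Put $\omega_0=1/(1+\eps)$ and $c_0=RA/\eps$.

We may assume that some treatment is inferior and that treatment 1 is best. Fix $\mu<\theta^*$ above all the inferior means; then $\mu\in J$. Let $n$ be large and $L=\log n$. Put $m_{-1}=0$ and $m_i=AL(1+\eps)^i$ for $i\ge0$, and let $I$ be the first index with $m_I>L^2$. A stage $t$, with $k\le t<n$, lies in \emph{block $i$} if $m_i\le N_{1,t}<m_{i+1}$. It is \emph{exceptional} if $\widehat\theta_t^*\ge\mu$ or $p_{1,t}\ge1/k$, and \emph{ordinary} otherwise. At an ordinary stage treatment 1 is trailing and $tp_{1,t}=\lambda_{1,t}$.

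Let $z_1\le z_2\le\cdots$ be the increments of the convex minorant for the first $\lceil m_I\rceil$ responses to treatment 1. Put
\[
z(m)=\min(z_{\lceil m\rceil},\mu),\qquad\bar z(m)=\frac1m\int_0^mz,\qquad\Psi(m)=\int_0^md(z(r),\mu)\,dr.
\]

\emph{Step 2: removal of unlikely events.} We claim that, outside an event of probability $O(n^{-a})$, the following hold on $\St_n$.
\begin{enumerate}[label=(\alph*)]
\item There are at most $6kL^2$ exceptional stages.
\item $\Psi(m_I)\le(1+\eps)aL$.
\item For $-1\le i<I$, the sum of $p_{1,t}$ over block $i$ is at most $(1+\eps)(m_{i+1}-m_i)$.
\end{enumerate}
For (a), call an assignment useful if it goes to a best treatment or to one whose sample mean is at least $\mu$. At an exceptional stage the assignment is useful with probability at least $1/k$. By (F1), except with probability exponentially small in $L^2$, at most $L^2$ pairs $(j,r)$ with $j$ inferior have $\bar X_{j,r}\ge\mu$. On $\St_n$ there are then at most $2L^2$ useful assignments. By (F3) with $\beta=-1$, the probability of so few useful assignments together with more than $6kL^2$ exceptional stages is at most $e^{-L^2}$.

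For (b), apply Lemma~\ref{lem:minorant} with $\beta(1+\eps)>1$ and Markov's inequality, noting that $m_I=O(L^2)$.

For (c), put $w=m_{i+1}-m_i\ge\eps AL$. Treatment 1 is assigned at most $w+1$ times in block $i$. By (F3) with $\beta=-\log(1+\eps)$, the bound fails with probability at most $(1+\eps)^{w+1}e^{-\eps w}\le2n^{-a-1}$. There are $O(\log L)$ blocks.

It remains to show that $\St_n$, (a), (b) and (c) cannot all hold when $n$ is large. Suppose that they do.

\emph{Step 3: the clock and the shortfall.} Define
\[
\sigma_t=\rho\sum_{\substack{r\le t\\ r\text{ ordinary}}}\frac1r\le\rho\log t,\qquad
S_i=\rho\sum_{\substack{t\text{ ordinary}\\ N_{1,t}<m_i}}\frac1t.
\]
Thus $S_i$ is the reading of the clock $\sigma$ when block $i$ begins. On $\St_n$ every stage has $N_{1,t}<m_I$, so (a) gives
\begin{equation}\label{eq:long}
S_I\ge\rho L-O(\log L).
\end{equation}
The function $\bar z$ is nondecreasing, and $\bar z(r)\le\bar X_{1,r}$ at integers $r\le m_I$. Together with Jensen's inequality this gives
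\begin{equation}\label{eq:jensen}
D_{1,t}\le d(\bar z(N_{1,t}),\mu)\ \text{ at ordinary stages},\qquad m\,d(\bar z(m),\mu)\le\Psi(m).
\end{equation}
Put $\zeta=(\mu-z)/\sqrt{2v(\mu)}$, which is nonnegative and nonincreasing, and define $x$, $V$ and $f$ from it as in Section~\ref{sec:prelim}. There is an ordinary stage by \eqref{eq:long}, so $z_1<\mu$ and $x>0$. For $m_0\le m\le m_I$ we have $d(z(m),\mu)\le d(\bar z(m),\mu)\le2a/A$. Hence \eqref{eq:quad} applies to both $z(m)$ and $\bar z(m)$, and
\begin{equation}\label{eq:V}
V(m)\le(1+\eps)\Psi(m),\qquad\int_{m_0}^{m_I}\zeta^2\le(1+\eps)\{\Psi(m_I)-\Psi(m_0)\}.
\end{equation}

\emph{Step 4: the time spent in each block.} Consider an ordinary stage of block $-1$ with $\sigma_t>\Psi(m_0)$. By \eqref{eq:jensen}, $u_{1,t}<\rho/R\le\omega$, so $tp_{1,t}\ge c$. By (c), such stages advance the clock by at most $\rho(1+\eps)m_0/c\le\eps L$. Therefore
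\begin{equation}\label{eq:S0}
S_0\le\Psi(m_0)+\eps L.
\end{equation}
Now let $0\le i<I$ and put $S_i'=\max\{S_i,V(m_i)\}$. At an ordinary stage of block $i$, we have $D_{1,t}\le(1+\eps)x(m_i)^2$. So, for every $m\in[m_i,m_{i+1}]$,
\[
D_{1,t}\le(1+\eps)^3x(m)^2,\qquad u_{1,t}\le\frac{(1+\eps)^4V(m)}{R\log t}\le\omega_0\frac{V(m)}{\sigma_t}.
\]
If $\sigma_t>S_i'$, the choice $m=m_i$ shows that $u_{1,t}<\omega$. The full feedback is then in use, and $tp_{1,t}\ge(1+\eps)\rho/f(m,S_i')$ for every $m\in[m_i,m_{i+1}]$. By (c), such stages advance the clock by at most $(m_{i+1}-m_i)\min_mf(m,S_i')$. The other stages of the block leave it at or below $S_i'$. Hence
\begin{equation}\label{eq:euler}
S_{i+1}\le S_i'+\int_{m_i}^{m_{i+1}}f(m,S_i')\,dm.
\end{equation}
Since $f\le x^2$, the integral is at most $\eps V(m_i)$.

\emph{Step 5: comparison with a shortfall path.} Let $i^*$ be the last index in $\{0,\ldots,I\}$ with $S_i\le V(m_i)$, and put $i^*=0$ if there is none. Take $\underline m=m_{i^*}$ and $M=m_I$, and replace $\zeta$ on $(0,\underline m]$ by its average there. This gives a shortfall path with the same $x$ on $[\underline m,M]$. Let $s$ solve \eqref{eq:ode}. By \eqref{eq:kappa}, and since $V'\le\zeta^2$ by \eqref{eq:hardy},
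\begin{equation}\label{eq:sM}
s(m_I)\le\kappa\Big\{V(\underline m)+\int_{\underline m}^{m_I}\zeta^2\Big\}\le\kappa\Big\{V(m_0)+\int_{m_0}^{m_I}\zeta^2\Big\}.
\end{equation}
For $i^*\le i\le I$ put $e_i=\max\{S_i,V(m_i)\}-s(m_i)$. The maximum equals $S_i$ when $i>i^*$. Either $e_{i^*}=0$, or $i^*=0$ and $e_0=S_0-V(m_0)$. In both cases \eqref{eq:V} and \eqref{eq:S0} give
\[
e_{i^*}\le W+\eps L,\qquad\text{where }W=(1+\eps)\Psi(m_0)-V(m_0)\ge0.
\]
Let $i^*\le i<I$. If $S_i'\ge s(m_{i+1})$, then $f(m,S_i')\le s'(m)$ on the block, and \eqref{eq:euler} gives $e_{i+1}\le e_i$. Otherwise \eqref{eq:euler} gives $e_{i+1}\le\eps V(m_i)$. Consequently
\[
e_I\le W+\eps L+\eps(1+\eps)\Psi(m_I).
\]
By \eqref{eq:V} and \eqref{eq:sM}, $s(m_I)\le\kappa\{(1+\eps)\Psi(m_I)-W\}$. Adding the two bounds, and using $\kappa\ge1$ and (b),
\[
S_I\le(\kappa+\eps)(1+\eps)\Psi(m_I)+\eps L\le\{(\kappa+\eps)(1+\eps)^2a+\eps\}L.
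\]
For large $n$ this contradicts \eqref{eq:slack} and \eqref{eq:long}.
\end{proof}

\subsection{The threshold for expected exposure}

\begin{lemma}[Exposure in terms of starvation]\label{lem:mean}
Under any saturated $(g,R)$-coin, for every inferior $j$,
\[
\Exp_\theta N_{j,n}\le(1+o(1))\frac{R\log n}{K(\theta_j,\theta^*)}+\sum_{t=k}^{n-1}\Prob_\theta(\St_t).
\]
\end{lemma}

\begin{proof}
Fix $0<\delta<(\theta^*-\theta_j)/2$ and put $\lambda=R/K(\theta_j+\delta,\theta^*-\delta)$. The assignments to $j$ made while $\widehat\theta_{j,t}>\theta_j+\delta$ have expected number at most $\sum_r\Prob(\bar X_{j,r}>\theta_j+\delta)<\infty$. Outside $\St_t$, some best treatment has more than $(\log t)^2/k$ observations. So, by (F1), $\Prob(\widehat\theta_t^*<\theta^*-\delta)$ exceeds $\Prob(\St_t)$ by at most a summable term.

Let $N_t'$ count the remaining assignments to $j$ after the initial one. They are made at stages with $R/D_{j,t}\le\lambda$. Put $H_t=\sum_{r<t}1/r\ge\log t$ and $Y_t=(N_t'-\lambda H_t-1)_+$. If $N_t'<\lambda H_t$, then $Y_{t+1}=0$. Otherwise $u_{j,t}\ge1$ at any such stage, so $N'$ increases with conditional probability at most $\lambda/t$. The inequality $(y+\xi)_+^2\le y_+^2+2y_+\xi+\xi^2$ gives, in both cases,
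\[
\Exp(Y_{t+1}^2\mid\F_t)\le Y_t^2+\lambda/t+\lambda^2/t^2.
\]
Thus $\Exp Y_n^2=O(\log n)$ and $\Exp N_n'\le\lambda\log n+O(\sqrt{\log n})$. Finally let $\delta\downarrow0$.
\end{proof}

\begin{theorem}[The smallest sustainable target]\label{thm:main}
Let $g$ be any feedback function, and let Assumption~\ref{ass:J} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose $R>\kappa(g)$. There are $c_0<\infty$ and $\omega_0<1$ such that every $(c,\omega)$-saturated $(g,R)$-coin with $c\ge c_0$ and $\omega\ge\omega_0$ meets its target. Indeed, for all $\theta\in J^k$ and all inferior $j$,
\[
\frac{N_{j,n}}{\log n}\to\frac{R}{K(\theta_j,\theta^*)}\qquad\text{almost surely and in mean.}
\]
\item Suppose $R<\kappa(g)$. Then no $(g,R)$-coin meets its target. If such a coin follows its target, then for every $\beta<1-R/\kappa(g)$ there is a $\theta\in J^k$ with $\Exp_\theta(n-N_n^*)\ge n^\beta$ for all large $n$.
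\item The exponent in \textnormal{(ii)} is sharp. If $R\le\kappa(g)$ and $\beta>1-R/\kappa(g)$, then some saturated $(g,R)$-coin has $\Exp_\theta(n-N_n^*)=O(n^\beta)$ for every $\theta\in J^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:upper} with $1<a<R/\kappa(g)$, so that $\sum_t\Prob_\theta(\St_t)<\infty$. Lemma~\ref{lem:mean} bounds the expectation, and Lemma~\ref{lem:as} gives the almost sure limit. Convergence in mean follows from the lemmas of Fatou and Scheff\'e.

For (ii), note that $\Exp_\theta(n-N_n^*)\ge\{n-(\log n)^2\}\Prob_\theta(\St_n)$, and apply Theorem~\ref{thm:lower} with $R/\kappa(g)<a<1-\beta$. A coin that met its target would follow it, and would then have polynomial expected exposure at some $\theta$, a contradiction.

For (iii), we may assume $\beta<1$. Use Theorem~\ref{thm:upper} with $a=1-\beta$, and then Lemma~\ref{lem:mean}.
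\end{proof}

\section{Classification According to the Feedback Function}\label{sec:class}

We now evaluate $\kappa(g)$ for analogues of three classical schemes. The Hu--Zhang case requires the following result.

\begin{proposition*}[\citealp{Bliss1930}]
Let $\gamma>0$. For nonnegative, nonzero $\zeta\in L^2(0,\infty)$, put $x(m)=m^{-1}\int_0^m\zeta$. The ratio
\[
\int_0^\infty m^\gamma x(m)^{2+2\gamma}\,dm\Big/\Big(\int_0^\infty\zeta^2\Big)^{1+\gamma}
\]
is maximized by $\zeta^*(m)=(1+m^\gamma)^{-1-1/\gamma}$.
\end{proposition*}

\begin{theorem}[Three closed forms]\label{thm:closed}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \textnormal{(Hu--Zhang feedback.)} If $g(u)=\max(1,u^{-\gamma})$ with $\gamma>0$, then $\kappa(g)$ is given by \eqref{eq:bliss}.
\item \textnormal{(Efron-type feedback.)} If $g\equiv b$, then $\kappa(g)=4/b$ for $1\le b\le2$, and $\kappa(g)=b/(b-1)$ for $b\ge2$.
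\item \textnormal{(Big stick feedback.)} Let $0<u_0<1$. The infimum of $\kappa(g)$ over the feedback functions that equal $1$ on $[u_0,\infty)$ is $4/(1+u_0)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Given a shortfall path, define $s$ by
\[
s(m)^{1+\gamma}=(1+\gamma)\int_0^mr^\gamma x(r)^{2+2\gamma}\,dr.
\]
Since $x$ is nonincreasing, $s\ge V$, with equality at $\underline m$. Differentiation gives $s'=x^2(V/s)^\gamma$, so $s$ solves \eqref{eq:ode}. Extend $\zeta$ by zero. Bliss's inequality bounds the ratio in \eqref{eq:kappa} by its value for $\zeta^*$ with $M=\infty$. This value is approached by the paths $\min\{\zeta^*,\zeta^*(\underline m)\}$ as $\underline m\downarrow0$ and $M\uparrow\infty$, by monotone convergence.

Put $\nu=1/\gamma$. For $\zeta^*$ we have $x(m)=(1+m^\gamma)^{-\nu}$. Substituting $t=m^\gamma$ gives the beta integrals
\[
\int_0^\infty(\zeta^*)^2=\nu B(\nu,\nu+2),\qquad s(\infty)^{1+\gamma}=(\nu+1)B(\nu+1,\nu+1).
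\]
Both equal $E=\Gamma(\nu+1)\Gamma(\nu+2)/\Gamma(2\nu+2)$. Hence $\kappa(g)=E^{-\gamma/(1+\gamma)}$, which is \eqref{eq:bliss}.

\emph{(ii)} Put $Y=\int_{\underline m}^Mx^2$, so that $s(M)=V(\underline m)+Y/b$. We have $\int_0^{\underline m}\zeta^2=V(\underline m)$. Integrating \eqref{eq:hardy} over $[\underline m,M]$ therefore gives
\[
\int_0^M\zeta^2\ge(1-\alpha)\{V(\underline m)+\alpha Y\}.
\]
For $b\ge2$, the choice $\alpha=1/b$ gives $\kappa(g)\le b/(b-1)$. For $b\le2$, the choice $\alpha=1/2$ gives $\kappa(g)\le4/b$.

For the reverse inequalities take $\underline m=1$ and
\begin{equation}\label{eq:power}
\zeta=1\text{ on }(0,1],\qquad\zeta(m)=\alpha m^{\alpha-1}\text{ for }m>1.
\end{equation}
Then $x(m)=m^{\alpha-1}$ for $m\ge1$, and the ratio in \eqref{eq:kappa} is $(1+Y/b)/(1+\alpha^2Y)$. Let $M\to\infty$. If $\alpha=1/b<1/2$, then $Y\to1/(1-2\alpha)$ and the ratio tends to $b/(b-1)$. If $\alpha=1/2$, then $Y\to\infty$ and the ratio tends to $4/b$.

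\emph{(iii)} Use \eqref{eq:power} with $\alpha=(1+u_0)/2$, so that $V(m)=m^{u_0}$ for $m\ge1$. The function $s(m)=1+(m^{u_0}-1)/u_0$ satisfies $s'=x^2$ and $V/s\ge u_0$. It therefore solves \eqref{eq:ode} for every $g$ in the class. The ratio in \eqref{eq:kappa} tends to $\alpha^{-2}$ as $M\to\infty$, which proves the lower bound.

Conversely, let $0<u_1<u_0$ and $b>1$, and take a $g$ in the class that equals $b$ on $(0,u_1]$. For any path, let $m_1$ be the last point of $[\underline m,M]$ at which $V\ge u_1s$. Integrate \eqref{eq:hardy} over $(0,m_1]$ with $\alpha=(1+u_1)/2$, and use $s(m_1)\le\int_0^{m_1}x^2$. This gives
\[
\int_0^{m_1}\zeta^2\ge\alpha(u_1+1-\alpha)s(m_1)=\alpha^2s(m_1).
\]
Beyond $m_1$ we have $s'=x^2/b$, so $s(M)-s(m_1)\le(4/b)\int_0^M\zeta^2$ by Hardy's inequality. Thus $\kappa(g)\le4/(1+u_1)^2+4/b$. Let $u_1\uparrow u_0$ and $b\to\infty$.
\end{proof}

Table~\ref{tab} lists some values.

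\begin{table}[ht]
\centering
\caption{Threshold multiples of the Lai--Robbins exposure, from Theorem~\ref{thm:closed}.}\label{tab}
\begin{tabular}{cc@{\qquad}cc@{\qquad}cc}
\toprule
\multicolumn{2}{c}{Hu--Zhang}&\multicolumn{2}{c}{Efron-type}&\multicolumn{2}{c}{Big stick}\\
$\gamma$&$\kappa$&$b$&$\kappa$&$u_0$&$\inf\kappa$\\
\midrule
$1/2$&2.154&$3/2$&2.667&0.25&2.560\\
1&1.732&2&2.000&0.50&1.778\\
2&1.423&3&1.500&0.75&1.306\\
4&1.229&5&1.250&0.90&1.108\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with efficient rules}

\begin{corollary}[Exact and approximate efficiency]\label{cor:eff}
No $(g,1)$-coin attains the Lai--Robbins bound throughout $J^k$, whatever the feedback function $g$. However, let $1<R\le2$ and $b>R/(R-1)$. Then there is a $(g,R)$-coin with $g\equiv b$ that meets its target, and under which, almost surely, every inferior treatment has exactly its nominal probability $R/(nD_{j,n})$ at all but finitely many stages.
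\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{thm:main}(ii), since $\kappa(g)>1$. For the second, $b>2$ and $\kappa(g)=b/(b-1)<R$. Take the $(c_0,\omega_0)$-saturated coin of Theorem~\ref{thm:main}(i) with $\lambda=R/D$ whenever $u\ge\omega_0$. By Lemma~\ref{lem:as}, $u_{j,n}\to1>\omega_0$ almost surely for every inferior $j$.
\end{proof}

\begin{remark}[What the feedback is for]
Condition \eqref{eq:env} restricts the coin on every history, including the rare ones. Corollary~\ref{cor:eff} shows that the threshold reflects the feedback available after a run of bad luck. In a typical trial that feedback need be applied to the inferior treatments only finitely often.
\end{remark}

\section{Inference after adaptive allocation}\label{sec:inf}

The random-index argument that \citet{KDB2026} use for forced exploration also applies to saturated coins.

\begin{corollary}[Asymptotic normality]
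Suppose that the best treatment is unique. Under any saturated coin, the variables $\sqrt{N_{j,n}}\,(\widehat\theta_{j,n}-\theta_j)$, $j=1,\ldots,k$, converge jointly in law to independent $N(0,v(\theta_j))$ variables. Hence the Wald interval for any difference of two treatment means has its nominal asymptotic coverage.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:as}, there are deterministic integers $r_{j,n}\to\infty$ with $N_{j,n}/r_{j,n}\to1$ almost surely. As in \citet{Anscombe1952}, Kolmogorov's inequality shows that each variable differs by $o_P(1)$ from $\sqrt{r_{j,n}}\,(\bar X_{j,r_{j,n}}-\theta_j)$. These are independent and asymptotically normal. The variances are estimated consistently, so Slutsky's theorem gives the last assertion.
\end{proof}

The corollary and Lemma~\ref{lem:as} hold on both sides of the threshold. A coin can thus satisfy the usual strong law and central limit theorem while its expected exposure is polynomially larger than its target.

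\section{Concluding Remarks}\label{sec:conc}

A biased coin with limited feedback can sustain a logarithmic target, down to the multiple $\kappa(g)$ of the Lai--Robbins bound. The same constant applies to every family and every number of treatments covered by Assumption~\ref{ass:J}. Below it, the best treatment is starved often enough to make the expected exposure polynomial at some parameter.

Some questions remain. We have not decided whether the target can be met at $R=\kappa(g)$. The background constant $c_0$ supplied by the proof is large and has not been optimized, and the results are asymptotic, so the tuning of a trial of moderate size needs separate study. Finally, we have measured the loss of randomness through the feedback function, and have not modelled an investigator who acts on the resulting forecasts.

\end{document}
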